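# Uniqueness and stability for the non-contractive binary Bellman equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castellano, Min, Bazerque and Mallada proved that every non-spurious solution of the undiscounted binary Bellman equation (B2E) describes a control invariant safe set that cannot be entered from outside. This leaves open how many solutions exist, whether a given solution is optimal, and what happens when the equation holds only approximately. We address these questions for smooth nonlinear systems of dimension at least two. Near a generic equilibrium, and for every sufficiently fine finite action set, any measurable critic declares nearly all states safe or nearly all states unsafe, with an error linear in its Bellman residual. From this we obtain a classification of the measurable fixed points, a necessary and sufficient condition for uniqueness, and error bounds for approximate solutions. For the inverted pendulum with five torques, the B2E has exactly two measurable solutions up to null sets, the spurious one and the optimal one. Every critic lies within a power of its residual from one of them.

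## I. Introduction

A Reinforcement Learning agent acting on a physical system must know which actions make failure unavoidable. The states from which failure can be avoided forever form the largest control invariant safe set [2]. Safety critics try to learn this set by enforcing a Bellman equation on data.

The associated operator is not a contraction, and the usual remedy is to discount it [3]. Castellano et al. [1] instead keep the undiscounted operator and make the critic binary. Their main theorem states that each non-spurious fixed point describes a control invariant safe (CIS) set, which is maximal in the sense that it cannot be reached from outside.

This falls short of what contraction provides. A set that is maximal in this sense can be a negligible part of the true safe region. The theorem also concerns exact fixed points only, whereas training can at best make the residual small. We show that nonlinearity of the dynamics can supply both missing properties: uniqueness, and an error bound in terms of the residual.

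*Contributions.*

- **Classification and stability of solutions.** Theorem 1 proves a quantitative zero–one law for arbitrary measurable critics. It determines all measurable fixed points outside one explicit set $Z$, and shows that the resulting finite list is complete if and only if $Z$ is null. Its nondegeneracy hypothesis holds at every equilibrium whose first and second derivatives avoid a proper algebraic set.
- **A guarantee for learning.** Self-consistency on finitely many samples, together with safe labels on small balls, bounds the error of the learned safe set (Corollary 1).
- **A complete answer for the pendulum.** For the benchmark system of [1] with five torques, Theorem 2 gives almost-everywhere uniqueness of the non-spurious solution and a Hölder error bound.

## II. Problem Formulation

*Environment.* States lie in $\mathbb R^d$ with $d\ge2$, and $m$ denotes Lebesgue measure. The complement $K$ of the failure set $\mathcal G$ is bounded and open. Episodes end on entering $\mathcal G$, so only a compact set of states is visited. The action set $\mathcal A$ is a finite subset of a compact input set $U\subset\mathbb R^p$. It is *$\Delta$-dense* if every point of $U$ is within $\Delta$ of it. The transition map $F:\mathbb R^d\times\mathbb R^p\to\mathbb R^d$ is $C^\infty$, and $F(\cdot,u)$ is a diffeomorphism for each $u\in U$, as happens for sampled flows.

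**Definition 1 (Runs).** A *run* is a finite or infinite sequence of states in $K$ with $s_{t+1}=F(s_t,a_t)$ and $a_t\in\mathcal A$. Its length is its number of transitions, possibly zero. For $X\subset K$:

- $P_n(X)$ is the set of first states of runs of length at most $n$ that end in $X$.
- $Q_n(X)$ is the set of last states of runs of length at most $n$ that start in $X$.

We write $P(X)$ and $Q(X)$ for the unions over $n$. The set of states that start an infinite run is $V$, called $\mathcal S_{\rm safe}$ in [1].

*Critics.* The binary Bellman operator acts on functions $b:\mathbb R^d\times\mathcal A\to\{0,1\}$ by
$$(\mathcal Tb)(s,a)=\max\Big\{\mathbf 1_{\mathcal G}(s),\ \min_{a'}b(F(s,a),a')\Big\}.$$
A *critic* is a measurable $b$ equal to $1$ on $\mathcal G$. Its declared safe set is $C(b)=\{s:\min_ab(s,a)=0\}$. Distances and residuals are
$$\|b-b'\|=m\{s:b(s,\cdot)\ne b'(s,\cdot)\},\qquad \varepsilon(b)=\|b-\mathcal Tb\|.$$

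For a set $C$, let $b_C(s,a)=0$ exactly when $s\in K$ and $F(s,a)\in C$, and put
$$\operatorname{Pre}(C)=\{s\in K:F(s,a)\in C\text{ for some }a\in\mathcal A\}.$$
The optimal critic is $b^\star=b_V$ and the spurious one is $\mathbf 1=b_\emptyset$. The following is Theorem 1 of [1] together with its elementary converse.

**Proposition 1 (Pointwise fixed points).** $b=\mathcal Tb$ if and only if $b=b_C$ with $C=\operatorname{Pre}(C)$. Equivalently, $C$ is a CIS set that no run enters from outside. Every policy supported on the actions with $b_C=0$ keeps $C$ invariant.

*Proof:* See Appendix B. ∎

*Two obstructions to uniqueness.* If $O$ is the set of states of an infinite run, then $P(O)$ is a countable solution of $C=\operatorname{Pre}(C)$. So when $V$ has positive measure, uniqueness can hold only up to null sets.

Controllability and a fine action grid do not suffice either. Consider the double integrator $F((x,y),a)=(y,2y-x+a)$ with $K=(-1,1)^2$, $\mathcal A=\Delta\mathbb Z\cap[-1,1]$ and $\Delta\le\frac12$. Here $V\supset[0,\Delta)^2$, and $y-x$ is conserved modulo $\Delta$. Hence $V\cap\{y-x\in E+\Delta\mathbb Z\}$ is a solution for every Borel set $E$. This gives a continuum of essentially different fixed points, however small $\Delta$ is.

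### A. Closely Related Work

*Selecting one solution.* Discounted backups obtain uniqueness by changing the operator [3], and some preserve the safe set exactly [4]. Theiler and Kantaros [5] show that a stationary contractive backup that is sound on every system must be flat on the states it certifies. Wang and Zhang [6] learn the binary recursion started from the whole constraint set, with guarantees under a uniform error bound at each stage. These results do not describe the other solutions of the undiscounted equation. We know of no earlier almost-everywhere uniqueness theorem or residual error bound for the B2E.

*Reachability and expansion.* The sets $P(\Omega)\cap Q(\Omega)$ used below are analogues of control sets [7]. Lattice obstructions like the one above are known in quantized control [8]. Our zero–one law is an expansion inequality in the tradition of Margulis and Gabber–Galil [9], and of local spectral gap for group actions [10], [11].

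The closest analytic work is the essential spectral gap of DeWitt and Dolgopyat [12] for volume-preserving random diffeomorphisms of closed manifolds. See [13], [14] for ergodicity and for the nearly conservative case. In our setting volume need not be nearly preserved, inverse maps are not available as actions, and trajectories must stay in $K$.

*Borrowed techniques.* Our Fourier estimate on cones follows Baladi and Tsujii [15], [16]. Averaging over cones of small overlap adapts an argument of Powers [17]. The general-position step is in the style of Abels, Margulis and Soifer [18]. For the pendulum we use the idea of dithered quantization [19] and Gallagher's proof of the large sieve [20].

## III. Almost-Everywhere Characterization of Safety

A *loop* at $s^*\in K$ is a nonempty finite sequence of inputs in the interior of $U$ whose trajectory from $s^*$ stays in $K$ and ends at $s^*$. Its *return matrix* is the derivative of the final state with respect to the initial state. Under concatenation of loops, these matrices form a semigroup $\Gamma(s^*)$. A loop is *regular* if the derivative of the final state with respect to the inputs has rank $d$.

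**Definition 2 (Anchor).** A state $s^*\in K$ is an *anchor* if:

1. some loop at $s^*$ is regular;
2. no finite union of proper nonzero subspaces is invariant under $\Gamma(s^*)$;
3. $\|M\|\,\|M^{-1}\|$ is unbounded over $M\in\Gamma(s^*)$.

The definition does not involve $\mathcal A$, and it is satisfied generically.

**Proposition 2 (Generic equilibria are anchors).** There is a nonzero polynomial $q$, depending only on $d$ and $p$, with the following property. Suppose $F(s^*,u^*)=s^*$, where $s^*\in K$ and $u^*\in\operatorname{int}U$. If $q$ does not vanish at the first and second derivatives of $F$ at $(s^*,u^*)$, then $s^*$ is an anchor.

*Proof:* Appendix B gives an explicit rank test. ∎

Given open sets $\Omega_1,\dots,\Omega_k\subset K$ and $I\subset[k]=\{1,\dots,k\}$, define
$$\Omega_I=\bigcup_{j\in I}\Omega_j,\qquad \mathcal B_I=P(\Omega_I),\qquad H=\bigcup_{j=1}^k\big(P(\Omega_j)\cap Q(\Omega_j)\big).$$
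Let $Z$ be the set of states that start an infinite run avoiding $H$.

**Theorem 1 (Classification and stability of fixed points).** Given $k$ anchors, there are arbitrarily small balls $\Omega_1,\dots,\Omega_k$ centered at them, and constants $\Delta_0,\Lambda>0$, such that the following holds for every finite $\Delta_0$-dense $\mathcal A\subset U$.

i) *(Zero–one law.)* Each $\Omega_j$ lies in $V$, and every critic satisfies
$$\min\big\{m(\Omega_j\cap C(b)),\ m(\Omega_j\setminus C(b))\big\}\le\Lambda\,\varepsilon(b).$$

ii) *(Classification.)* Each $b_{\mathcal B_I}$ is a fixed point. For every measurable fixed point $b$ there is an $I$ such that, up to null sets,
$$\mathcal B_I\subset C(b)\subset\mathcal B_I\cup Z.$$
The critics $b_{\mathcal B_I}$ exhaust the measurable fixed points up to null sets if and only if $m(Z)=0$. In particular, for $k=1$, the only measurable fixed points up to null sets are $\mathbf 1$ and $b^\star$ if and only if $m(Z)=0$.

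There is also a function $\omega$, depending on $\mathcal A$ but not on $b$, with $\omega(\varepsilon)\downarrow\omega(0)=0$ as $\varepsilon\downarrow0$, such that:

iii) *(Stability.)* If $m(Z)=0$, every critic satisfies $\min_I\|b-b_{\mathcal B_I}\|\le\omega(\varepsilon(b))$.

iv) *(Maximality.)* If $C(b)$ covers at least half the measure of each $\Omega_j$, then
$$m\big(C(b)\,\triangle\,V\big)\le m\big(V\setminus\mathcal B_{[k]}\big)+\omega(\varepsilon(b)).$$

*Proof:* See Appendix C. ∎

No margin, continuity or complexity bound is imposed on the critic. The actions need not form a grid, and $\Lambda$ does not depend on them.

The first term in (iv) cannot be removed, since the fixed point $b_{\mathcal B_{[k]}}$ attains it. It vanishes as $\mathcal A$ is refined under a natural condition: almost every state that can remain in $K$ forever with inputs from $U$ can also be steered within $K$ into $\Omega_{[k]}$. Indeed, by continuity each such state belongs to $\mathcal B_{[k]}$ for all sufficiently fine $\mathcal A$, and bounded convergence applies.

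## IV. Learning from Samples

The algorithm of [1] trains a classifier until it fits a prescribed safe dataset and is self-consistent on observed transitions. Theorem 1 justifies this stopping rule when states are sampled uniformly and all actions are queried.

**Corollary 1 (Self-consistent critics).** Let $\mathcal H$ be a class of critics of VC dimension $D\ge1$, satisfying the usual measurability conditions. Draw $n\ge2$ states independently and uniformly from $K$. With probability at least $1-\delta$, every $b\in\mathcal H$ with $b(s,\cdot)=(\mathcal Tb)(s,\cdot)$ at all sampled states satisfies
$$\varepsilon(b)\le\varepsilon_n:=c\,\frac{D\log n+\log(1/\delta)}{n},$$
where $c$ depends only on $|\mathcal A|$ and $m(K)$. In the setting of Theorem 1, parts (iii) and (iv) then hold for these critics with $\omega(\varepsilon_n)$.

*Proof:* See Appendix D. ∎

## V. The Inverted Pendulum

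Theorem 1 requires a sufficiently fine action set. For the pendulum, five actions are enough. Let $x$ and $y$ be the previous and current angles from the vertical. The semi-implicit Euler model is
$$F((x,y),a)=(y,\ 2y-x+\kappa\sin y+a),\qquad K=(-\tfrac\pi2,\tfrac\pi2)^2,\qquad\mathcal A=\{0,\pm\Delta,\pm2\Delta\}.$$

**Theorem 2 (Uniqueness and a Hölder error bound).** Let $0<2\Delta<\kappa\le\frac14$. There are $c,\alpha>0$ such that every critic satisfies
$$\min\big\{\|b-\mathbf 1\|,\ \|b-b^\star\|\big\}\le c\,\|b-\mathcal Tb\|^\alpha .$$
In particular, the B2E has exactly two measurable solutions up to null sets.

*Proof:* See Appendix E. ∎

The condition $2\Delta<\kappa$ says that the motor cannot hold the pendulum horizontal. The default Gymnasium constants, with velocity clipping omitted, give $\kappa=0.0375$ and $\Delta=0.0075$, which satisfy the hypothesis. The experiments of [1] use a customized version of that environment.

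Thus any fixed point that declares a set of positive measure safe is optimal almost everywhere. If the critics in Corollary 1 must declare one fixed set of positive measure safe, then $\|b-b^\star\|=O(\varepsilon_n^\alpha)$. This is a polynomial sample bound without discounting.

## VI. Conclusion

Under a generic nonlinearity condition, solutions of the B2E obey a zero–one law that is stable under small residuals. This yields an exact criterion for uniqueness and, for the pendulum, a polynomial error bound. The constants are not explicit, and we give no rate for $\omega$ in general. The bounds control the volume of misclassified states, so they do not certify an approximate critic at an individual state.

## Appendix

### A. Some estimates on runs

Choose $J\ge1$ with $J^{-1}\le|\det\partial_sF|\le J$ on $\overline K\times U$, and let $L=1+J|\mathcal A|$. For measurable $X\subset K$, a change of variables gives
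$$m(P_n(X))\le L^nm(X),\qquad m(Q_n(X))\le L^nm(X).$$
Since $\mathcal Tb=b_{C(b)}$ and $C(b_C)=\operatorname{Pre}(C)$, every critic $b$ and measurable $C'\subset K$ satisfy
$$m\big(C(b)\triangle\operatorname{Pre}(C(b))\big)\le\varepsilon(b),\qquad\|b-b_{C'}\|\le\varepsilon(b)+L\,m(C(b)\triangle C').\tag{1}$$

Fix any open sets $\Omega_1,\dots,\Omega_k\subset K$, and let $H_n=\bigcup_j(P_n(\Omega_j)\cap Q_n(\Omega_j))$. Let $V_n$ be the set of states starting a run of length $n$. Let $Z_n$ be the set of states starting such a run that avoids $H_n$. These sets are Borel. Since $\mathcal A$ is finite and $H_n\uparrow H$, a diagonal argument on action sequences gives $V_n\downarrow V$ and $Z_n\downarrow Z$.

**Lemma 1.** For measurable $C\subset K$, set $I=\{j:m(\Omega_j\setminus C)\le m(\Omega_j\cap C)\}$ and
$$\beta=m(C\triangle\operatorname{Pre}(C))+\sum_j\min\{m(\Omega_j\cap C),m(\Omega_j\setminus C)\}.$$
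Then, for all $n$,
$$m(P_n(\Omega_I)\setminus C)\le L^n\beta,\qquad m(C\setminus V_n)\le L^n\beta,\qquad m\big(C\setminus(\mathcal B_I\cup Z_n)\big)\le L^{2n}\beta.$$

*Proof:* The set
$$E=(C\triangle\operatorname{Pre}(C))\cup\bigcup_{j\in I}(\Omega_j\setminus C)\cup\bigcup_{j\notin I}(\Omega_j\cap C)$$
has measure at most $\beta$. By backward induction, a run that avoids $E$ and ends in $C$ lies entirely in $C$. Hence $P_n(\Omega_I)\setminus C\subset P_n(E)$, which gives the first bound.

Each state of $C\setminus E$ has a successor in $C$. So each state of $C\setminus P_n(E)$ starts a run of length $n$ inside $C$. This gives the second bound.

Now let $s\in C$ lie outside $Z_n\cup P_n(Q_n(E))$. Its run of length $n$ inside $C$ contains a state $s'\in P_n(\Omega_j)\cap Q_n(\Omega_j)$ for some $j$, and $s'\notin Q_n(E)$. A run of length at most $n$ from $\Omega_j$ to $s'$ therefore avoids $E$, so it starts in $(\Omega_j\cap C)\setminus E$. This forces $j\in I$, and hence $s\in\mathcal B_I$. The third bound follows. ∎

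### B. Proofs of Propositions 1 and 2

*Proposition 1.* The identities $\mathcal Tb=b_{C(b)}$ and $C(b_C)=\operatorname{Pre}(C)$ give the first equivalence. The inclusion $C\subset\operatorname{Pre}(C)$ says that $C\subset K$ and that each state of $C$ has an action keeping it in $C$. These are exactly the actions with $b_C=0$. The opposite inclusion says that no run enters $C$ from outside. ∎

*Proposition 2.* We use two standard facts, here and in Appendix C (see [21]). The Zariski closure $\overline\Gamma$ in $GL_d(\mathbb R)$ of a semigroup $\Gamma$ is a group. Its Zariski identity component $\overline\Gamma^\circ$ is a Zariski-irreducible normal subgroup of finite index.

Let $A=\partial_sF$ and $B=\partial_uF$ at the equilibrium, and write $\det(zI-A)=\sum_{t=0}^dc_tz^{d-t}$. Define
$$u_t=c_te_1,\qquad x_0=0,\qquad x_{t+1}=Ax_t+Bu_t.$$
By Cayley–Hamilton, $x_{d+1}=0$. Let $N_t$ be the derivative of the matrix $\partial_sF$ in the direction $(x_t,u_t)$, and put
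$$X=\sum_{t=0}^dA^{-t-1}N_tA^t,\qquad X_j=A^{-j}XA^j\quad(0\le j<d^2).$$
The rank test is: *$(A,B)$ is controllable, and the identity, the $X_j$ and the commutators $[X_j,X_l]$ span all $d\times d$ matrices.*

Suppose the test holds. The constant loop of length $d+1$ is regular, so the nearby loops form a manifold to which $(u_t)$ is tangent. Along a curve of loops with this tangent, the return matrices satisfy $M(0)^{-1}M'(0)=X$. Thus $X$ lies in the Lie algebra $\mathfrak h$ of $\overline\Gamma$. So does each $X_j$, because $A\in\Gamma$. Hence $\mathfrak h+\mathbb RI=\mathfrak{gl}_d$. Taking commutators gives $\mathfrak h\supset\mathfrak{sl}_d$, so $\overline\Gamma\supset SL_d(\mathbb R)$.

Preserving a given finite union of subspaces is a Zariski-closed condition, so condition 2 of Definition 2 follows. If condition 3 failed, the matrices $M/|\det M|^{1/d}$ would have as closure a compact subsemigroup of $GL_d(\mathbb R)$. Such a semigroup is a group and preserves an inner product. Then $\overline\Gamma$ would consist of similarities of that inner product, which is impossible for $d\ge2$.

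After clearing powers of $\det A$ and summing squares of minors, the test becomes the nonvanishing of a polynomial $q$. To see that $q\not\equiv0$, let $\mathbf e=(1,\dots,1)^\top$ and take $A=\operatorname{diag}(\lambda_i)$ with distinct primes $\lambda_i$. Take also $Be_1=\mathbf e$, $\partial_s^2F=0$ and $\partial_{u_1}\partial_sF=A\mathbf e\mathbf e^\top$. Then $(A,B)$ is controllable, and the $(i,j)$ entry of $X$ is
$$\sum_tc_t(\lambda_j/\lambda_i)^t=\prod_l(1-\lambda_l\lambda_j/\lambda_i)\ne0.$$
The ratios $\lambda_j/\lambda_i$ with $i\ne j$ are distinct and differ from $1$. By Vandermonde's determinant, the span of the $X_j$ contains every off-diagonal matrix unit. Their commutators and the identity span the diagonal matrices. ∎

### C. Proof of Theorem 1

We first find return matrices that send most frequency directions into narrow cones of small overlap. We then show that maps with these linear parts expand measurable sets, and realize such maps by action sequences.

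**Lemma 2.** At an anchor, for every $N$ there are regular loops with return matrices $M_1,\dots,M_N$, and open cones $X_i,Y_i\subset\mathbb R^d\setminus\{0\}$, such that:

- $M_i^\top\xi\in Y_i$ for every nonzero $\xi\notin X_i$;
- no vector lies in $d$ of the $X_i$, or in $d$ of the $Y_i$.

*Proof:* A concatenation containing a regular loop is regular. By conditions 1 and 3, there are return matrices $T_n$ of regular loops such that $T_n/\|T_n\|$ converges to a nonzero singular matrix $T$. Both $W=\ker T^\top$ and $W'=\operatorname{im}T^\top$ are proper subspaces.

The group $\overline\Gamma^\circ$ acts irreducibly. Otherwise the finitely many $\overline\Gamma$-translates of an invariant subspace would violate condition 2. Its transpose then acts irreducibly too. So for $\xi\ne0$, the set $\{g\in\overline\Gamma^\circ:\xi\in g^{-\top}W\}$ is a proper Zariski-closed subset. Finitely many such sets cannot cover $\overline\Gamma^\circ$, and their complement there is Zariski open in $\overline\Gamma$, so it meets $\Gamma$. Thus $g\in\Gamma$ can be chosen so that $g^{-\top}W$ avoids any finite list of nonzero vectors.

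Choose $g_1,\dots,g_N\in\Gamma$ successively, so that $g_i^{-\top}W$ contains no nonzero intersection of earlier subspaces. Each added subspace lowers the dimension of a nonzero intersection, so any $d$ of them meet only at $0$. In the same way choose $h_i\in\Gamma$ for the subspaces $h_i^\top W'$. By compactness of the sphere, sufficiently narrow conic neighborhoods $X_i$ of $g_i^{-\top}W$ and $Y_i$ of $h_i^\top W'$ have the second property.

The matrix $(g_iTh_i)^\top$ has kernel $g_i^{-\top}W$ and image $h_i^\top W'$. It maps the compact set of unit vectors outside $X_i$ into the open set $Y_i$. Hence $M_i=g_iT_nh_i$ has the first property for large $n$. ∎

Let $\mathbb B$ be the open unit ball. Fix $N=4096d$ and the matrices of Lemma 2.

**Lemma 3.** There are a finite set $\mathcal V\subset\mathbb R^d$ and $\sigma,\Lambda_0>0$ with the following property. For $i\le N$ and $v\in\mathcal V$, let $G_{iv}$ be any smooth map within $\sigma$ of $x\mapsto M_ix+v$ in $C^{d+2}(\overline{\mathbb B})$. Then every measurable $C$ satisfies
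$$\min\{m(\tfrac12\mathbb B\cap C),\,m(\tfrac12\mathbb B\setminus C)\}\le\Lambda_0\max_{i,v}\,m\{x\in\mathbb B\setminus C:G_{iv}(x)\in C\}.$$
Moreover, each point of $\mathbb B$ is mapped into $\frac12\mathbb B$ by some $G_{iv}$.

*Proof:* Norms of functions in this proof are $L^2$ norms. Take $\chi\in C_c^\infty(\mathbb B)$ with $\chi\ge0$, $\int\chi^2=1$, and $\chi>0$ on $\frac12\overline{\mathbb B}$. For $\delta\in(0,1]$, let
$$\mathcal V=\{v\in\delta\mathbb Z^d:|v|\le2+\max_i\|M_i\|\}.$$
Then $\delta^d|\mathcal V|\le c_0$, with $c_0$ independent of $\delta$. Define
$$S_i\varphi(x)=\delta^d\sum_{v}\chi(x)\,(\chi\varphi)(G_{iv}x),\qquad S=\frac1N\sum_iS_i,\qquad\Pi\varphi=\chi\int\chi\varphi.$$
We show that $\|S-\Pi\|\le\frac18$ for suitable $\delta$ and $\sigma$. The constants below are uniform over small $\delta$ and $\sigma$.

*Normalization.* For small $\sigma$, each $G_{iv}$ is injective on $\mathbb B$, and its image contains $M_i\operatorname{supp}\chi+v$. We have $S_i\chi=r_i\chi$ and $S_i^*\chi=r_i'\chi$, where
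$$r_i(x)=\delta^d\sum_v\chi^2(G_{iv}x),\qquad r_i'(y)=\delta^d\sum_{v:\,y\in G_{iv}\mathbb B}\frac{\chi^2}{|\det DG_{iv}|}(G_{iv}^{-1}y).$$
Replacing each $G_{iv}$ by its affine model changes these sums by $O(\sigma)$ on $\mathbb B$. The results are Riemann sums for
$$\int\chi^2(M_ix+v)\,dv=1\qquad\text{and}\qquad\int\frac{\chi^2(M_i^{-1}(y-v))}{|\det M_i|}\,dv=1.$$
So $r_i,r_i'\in[\frac78,2]$ on $\mathbb B$ for small $\delta$ and $\sigma$. Cauchy–Schwarz and a change of variables give $\|S_i\|^2\le\sup r_i\cdot\sup r_i'\le4$.

*High frequencies.* Suppose $\hat\varphi$ is supported in $|\xi|>R\ge1$. By Lemma 2 and compactness, there is $c>0$ such that
$$|M_i^\top\xi-\eta|\ge2c(|\xi|+|\eta|)\qquad(\xi\notin X_i,\ \eta\notin Y_i).$$
For small $\sigma$, the phase $\xi\cdot G_{iv}(x)-\eta\cdot x$ therefore has gradient of size at least $c(|\xi|+|\eta|)$. Integrating by parts $d+1$ times gives, for these $\xi$ and $\eta$,
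$$\Big|\int\chi(x)\chi(G_{iv}x)\,e^{\mathrm i(\xi\cdot G_{iv}(x)-\eta\cdot x)}dx\Big|\le c'(|\xi|+|\eta|)^{-d-1}.$$
On $|\xi|>R$, this kernel has Hilbert–Schmidt norm $O(1/R)$.

Let $\mathsf X_i$ and $\mathsf Y_i$ be the Fourier projections onto the cones. Summing over $v$, with total weight at most $c_0$, gives
$$|\langle S_i(1-\mathsf X_i)\varphi,(1-\mathsf Y_i)\psi\rangle|\le c''R^{-1}\|\varphi\|\|\psi\|\qquad\text{for all }\psi\in L^2.$$
Consequently,
$$|\langle S_i\varphi,\psi\rangle|\le2\|\mathsf X_i\varphi\|\|\psi\|+2\|\varphi\|\|\mathsf Y_i\psi\|+c''R^{-1}\|\varphi\|\|\psi\|.$$
The overlap bound gives $\sum_i\|\mathsf X_i\varphi\|^2\le d\|\varphi\|^2$, and likewise for the $\mathsf Y_i$. Averaging over $i$ yields
$$\|S\varphi\|\le\big(4\sqrt{d/N}+c''/R\big)\|\varphi\|=\big(\tfrac1{16}+c''/R\big)\|\varphi\|.$$
Also $\|\Pi\varphi\|\le\|\mathbf 1_{|\xi|>R}\hat\chi\|\,\|\varphi\|$. Fix $R$ so large that $\|(S-\Pi)\varphi\|\le\frac3{32}\|\varphi\|$ for all such $\varphi$.

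*Low frequencies.* If $\hat\varphi$ is supported in $|\xi|\le R$, then $\chi\varphi$ has Lipschitz constant $O_R(\|\varphi\|)$. The same Riemann sum comparison gives $\|(S-\Pi)\varphi\|=O_R(\delta+\sigma)\|\varphi\|$. Fix $\delta$ and $\sigma$ so that this is at most $\frac1{32}\|\varphi\|$, and so that $\delta\sqrt d+\sigma<\frac12$. Then $\|S-\Pi\|\le\frac18$. The last assertion of the lemma follows by choosing $v$ nearest to $-M_1x$.

*Expansion.* Let $d\mu=\chi^2dx$, and choose $E\in\{C,C^c\}$ with $\mu(E)\le\frac12$. Use $S\chi\ge\frac78\chi$ if $E=C^c$, and $S^*\chi\ge\frac78\chi$ if $E=C$. In both cases,
$$\langle S(\chi\mathbf 1_C),\chi\mathbf 1_{C^c}\rangle\ge\tfrac78\mu(E)-\langle S(\chi\mathbf 1_E),\chi\mathbf 1_E\rangle\ge\tfrac78\mu(E)-\mu(E)^2-\tfrac18\mu(E)\ge\tfrac14\mu(E).$$
The left side is at most $c_0\sup\chi^4$ times the maximum in the statement. Since $\chi$ is bounded below on $\frac12\mathbb B$, the lemma follows. ∎

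*Zero–one law.* Translate an anchor to $0$, and write $F_{\mathbf u}$ for the map of an input sequence $\mathbf u$. The loops of Lemma 2 are regular. The implicit function theorem therefore embeds each in a smooth family $\mathbf u_i(w)$ with $F_{\mathbf u_i(w)}(0)=w$ for small $w\in\mathbb R^d$. For each $v\in\mathcal V$,
$$r^{-1}F_{\mathbf u_i(rv)}(rx)\longrightarrow M_ix+v\quad\text{in }C^{d+2}(\overline{\mathbb B})\text{ as }r\to0.$$
Fix $r$ so small that these finitely many maps are within $\sigma/2$ of their limits, all their inputs lie in $U$, and all their trajectories from $r\overline{\mathbb B}$ stay in $K$.

Replace each input by a nearest element of $\mathcal A$. If $\Delta_0$ is small enough, the trajectories still stay in $K$ and the rescaled maps satisfy Lemma 3. Put $\Omega=\frac r2\mathbb B$. Each state of $\Omega$ starts a run of positive length back to $\Omega$, so $\Omega\subset V$.

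Let $C=C(b)$. A run that starts outside $C$ and ends in $C$ visits $\operatorname{Pre}(C)\setminus C$. By (1), for a fixed action sequence of length $\ell$, the first states of such runs have measure at most $\ell J^\ell\varepsilon(b)$. The lengths used here do not depend on $\mathcal A$. Lemma 3, applied to $r^{-1}C$, now proves (i) at this anchor. Take the smallest $\Delta_0$ and the largest $\Lambda$ over the $k$ anchors.

*Stability and maximality.* By (i) and (1), Lemma 1 applies to $C=C(b)$ with $\beta\le(1+k\Lambda)\varepsilon(b)$. Define
$$\tau_n=\max_Im(\mathcal B_I\setminus P_n(\Omega_I))+m(V_n\setminus V)+m(Z_n\setminus Z),\qquad\omega_0(\varepsilon)=\inf_n\big\{\tau_n+L^{2n}(1+k\Lambda)\varepsilon\big\}.$$
Since $\tau_n\to0$, we have $\omega_0(\varepsilon)\downarrow\omega_0(0)=0$. For the index set $I$ of Lemma 1,
$$m(\mathcal B_I\setminus C),\quad m(C\setminus V),\quad m\big(C\setminus(\mathcal B_I\cup Z)\big)\ \le\ \omega_0(\varepsilon(b)).\tag{2}$$
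Under the hypothesis of (iv), $I=[k]$. Thus (1) and (2) prove (iii) and (iv) with $\omega(\varepsilon)=\varepsilon+2L\omega_0(\varepsilon)$.

*Classification.* Each state of $\Omega_j$ can return to $\Omega_j$, so $\mathcal B_I=\operatorname{Pre}(\mathcal B_I)$. Setting $\varepsilon(b)=0$ in (2) gives the inclusions in (ii), and shows that $m(Z)=0$ is sufficient.

For necessity, suppose the $b_{\mathcal B_I}$ exhaust the measurable fixed points. For $I\subset[k]$, let $C_I$ be the set of states starting an infinite run that avoids $Q(\Omega_j)$ for all $j\notin I$. It is Borel by the diagonal argument of Appendix A. Runs cannot leave $Q(\Omega_j)$, so $C_I=\operatorname{Pre}(C_I)$. Hence $C_I=\mathcal B_{I'}$ up to null sets for some $I'$. We have $I'\subset I$, because $C_I$ misses $\Omega_j$ for $j\notin I$. Therefore $\mathcal N=\bigcup_I(C_I\setminus\mathcal B_I)$ is null.

Take an infinite run avoiding $H$, and let $I$ index the sets $Q(\Omega_j)$ that it visits. The run lies in $C_I$. It eventually lies in every $Q(\Omega_j)$ with $j\in I$, and is then outside $\mathcal B_I$ because it avoids $H$. So it meets $\mathcal N$. Thus $Z\subset P(\mathcal N)$, which is null.

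The case $k=1$ follows because $\mathcal B_{\{1\}}$ and $V$ are both solutions of positive measure. ∎

### D. Proof of Corollary 1

Consider the sets $\{s:b(s,\cdot)\ne(\mathcal Tb)(s,\cdot)\}$ for $b\in\mathcal H$. Membership of a given state is determined by the values of $b$ at $|\mathcal A|+|\mathcal A|^2$ state–action pairs that do not depend on $b$. By Sauer's lemma, these sets have at most $\mathsf g=(1+2n(|\mathcal A|+|\mathcal A|^2))^D$ traces on any $2n$ states.

By the double-sampling bound [22], for $n\eta\ge8$, the probability that one of these sets has probability above $\eta$ and contains no sample is at most $2\mathsf g\,2^{-n\eta/2}$. Take $\eta=\varepsilon_n/m(K)$ with $c$ large enough. ∎

### E. Proof of Theorem 2

Measure angles in units of $\Delta$. Runs become sequences in $(-\bar y,\bar y)$, with $\bar y=\pi/(2\Delta)>4$, that satisfy
$$y_{t+1}-2y_t+y_{t-1}=f(y_t)+a_t,\qquad f(y)=\tfrac\kappa\Delta\sin(\Delta y),\qquad a_t\in\{0,\pm1,\pm2\}.$$
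The function $f$ is odd and increasing on this interval, and $|f(y)|\le|y|/4$. Each transition map preserves area. Reversing a run, or changing its sign, gives a run. All constants below may depend on $\kappa$ and $\Delta$.

Put $g(y)=2y+f(y)$ and
$$\Omega=\{(x,y):|x|<3,\ |y|<3,\ |x-y|<1\}.$$
Suppose $|y|<4$, $|x-y|<1$, $|z-y|<1$ and $z\in g(y)-x+\mathbb Z$. Then $x+z-g(y)$ is an integer of modulus less than $3$, so $(x,y)\to(y,z)$ is a transition. Call it *central* if $|y|<3$. Choosing $z\in(y-1,y]$ when $y\ge0$, and $z\in[y,y+1)$ otherwise, shows that $\Omega$ is control invariant. Hence $\Omega\subset V$.

Fix a critic $b$. Write $C=C(b)$, $\varphi=\mathbf 1_C$ and $\varepsilon=\varepsilon(b)$. It suffices to treat small $\varepsilon$. We write $\approx$ for equality outside a set of area $O(\varepsilon^{1/3})$.

*Step 1: central transitions almost preserve $C$.* Let $w(x,y)$ be the length of
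$$\{c\in[-\tfrac72,\tfrac72]:|x-c|<\tfrac12,\ |y-c|<\tfrac12\}.$$
This function is symmetric, is at most $1$, and vanishes outside $(-4,4)^2$. The sum $\rho(y)=\sum_{j\in\mathbb Z}w(x+j,y)$ does not depend on $x$.

Define a finite measure $\nu$ on transitions as follows. Give $(x,y)$ the density $w$, and choose $z\in g(y)-x+\mathbb Z$ with probability $w(y,z)/\rho(y)$. For fixed $y$ the construction is symmetric in $x$ and $z$, so $(y,z)$ also has density $w$.

Transitions entering $C$ start in $\operatorname{Pre}(C)\setminus C$, so they have $\nu$-mass at most $\varepsilon$. Since the two marginals agree, transitions leaving $C$ have the same mass.

For $|y|<3$ we have $\rho(y)=1$ and $w(x,y)=(1-|x-y|)_+$. Central transitions with $|x-y|,|z-y|\le1-\eta$ thus have density at least $\eta^2$. The remaining central transitions start in a set of area $O(\eta)$. So those that change $\varphi$ start in a set of area at most $2\varepsilon/\eta^2+O(\eta)$. Optimizing over $\eta$ gives
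$$\varphi(x,y)\approx\varphi(y,z)\quad\text{along central transitions.}\tag{3}$$

*Step 2: two shears.* If $(x,y)$ and $(x+1,y)$ lie in $\Omega$, they have central transitions to a common state. If $(x,y)$ and $(x,y+1)$ lie in $\Omega$, they are reached by central transitions from a common state. Off the diagonal, any two points of $\Omega$ congruent modulo $\mathbb Z^2$ are joined within $\Omega$ by a staircase of boundedly many such unit steps. Hence (3) gives $\varphi\approx\Phi$ on $\Omega$, where $\Phi$ is the $\mathbb Z^2$-periodic extension of $\varphi|_{[0,1)^2}$.

Apply (3) with $x,z\in(y-1,y]$. This gives $\Phi(x,y)\approx\Phi(y,g(y)-x)$ for $x\in\mathbb R/\mathbb Z$ and $0\le y<2$. Compare this relation at $y$ and at $y+1$. With $\gamma(y)=f(y+1)-f(y)$, we obtain on $[0,1)^2$
$$\Phi(x+\gamma(y),y)\approx\Phi(x,y),\qquad\Phi(x,y+\gamma(x))\approx\Phi(x,y).\tag{4}$$
On $[0,1]$, the derivative $\gamma'(y)=\kappa\big(\cos(\Delta(y+1))-\cos(\Delta y)\big)$ is strictly negative and has modulus at most $1$.

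*Step 3: the zero–one law.* Expand $\Phi(x,y)=\sum_k\Phi_k(y)e^{2\pi\mathrm ikx}$. For $k\ne0$ and $0<\eta<\frac14$, let
$$E_k=\{y\in[0,1):\operatorname{dist}(k\gamma(y),\mathbb Z)\le\eta\}.$$
Divide $[0,1)$ into $|k|$ equal intervals $\mathcal I$. On each, $k\gamma$ varies by at most $1$ and has slope at least $|k|\min|\gamma'|$ in modulus. So $|E_k\cap\mathcal I|\le c_1\eta|\mathcal I|$, with $c_1$ independent of $k$ and $\eta$.

Let $\psi$ be a trigonometric polynomial of degree at most $|k|$. We have
$$\sup_{\mathcal I}|\psi|^2\le|\mathcal I|^{-1}\int_{\mathcal I}|\psi|^2+2\int_{\mathcal I}|\psi\psi'|,\qquad\|\psi'\|_2\le2\pi|k|\,\|\psi\|_2.$$
Summing over the intervals gives $\int_{E_k}|\psi|^2\le(1+4\pi)c_1\eta\|\psi\|_2^2$. Fix $\eta$ so that this coefficient is at most $\frac18$.

Let $\Pi_k$ project onto the frequencies $|l|\le|k|$. By duality $\|\Pi_k\mathbf 1_{E_k}\|^2\le\frac18$, so
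$$\|\Pi_k\Phi_k\|_2^2\le\tfrac14\|\Phi_k\|_2^2+2\|\mathbf 1_{E_k^c}\Phi_k\|_2^2.$$
By Parseval, the first relation in (4) reads $\sum_k\int|e^{2\pi\mathrm ik\gamma}-1|^2|\Phi_k|^2=O(\varepsilon^{1/3})$. Hence $\sum_{k\ne0}\|\mathbf 1_{E_k^c}\Phi_k\|_2^2=O(\varepsilon^{1/3})$, and
$$\sum_{k\ne0,\ |l|\le|k|}|\hat\Phi(k,l)|^2\le\tfrac14\operatorname{Var}\Phi+O(\varepsilon^{1/3}).$$
The second relation in (4) gives the same bound with $k$ and $l$ exchanged. The two ranges cover all nonzero frequencies, so $\operatorname{Var}\Phi=O(\varepsilon^{1/3})$. Since $\Phi$ is binary and $\varphi\approx\Phi$ on $\Omega$,
$$\min\{m(\Omega\cap C),\,m(\Omega\setminus C)\}=O(\varepsilon^{1/3}).\tag{5}$$

*Step 4: steering to $\Omega$.* Since $2\Delta<\kappa$, there is $y_e\in(0,\bar y)$ with $f(y_e)=2$. On $[-y_e,y_e]$ we have $f'\ge\lambda:=f'(y_e)>0$.

We claim that a state $(x,y)$ with $0\le x<y_e$ and velocity $v=y-x\in[-2,0]$ has a run to $\Omega$ of length $O(1+|\log(y_e-x)|)$. While $y>2$, use the smallest action for which the new velocity $v'=v+f(y)+a$ is at least $-2$. Such an action exists, since $a=0$ qualifies. If $a=-2$, then $v'\le-\lambda(y_e-y)$. Otherwise $v'<-1$.

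The gap $y_e-y$ thus grows by at least $\min\{1,\lambda(y_e-y)\}$ and at most $2$ per step. Within the stated time we reach $|y|\le2$. There $|v+f(y)|\le\frac52$, so one more action gives $|v'|\le\frac12$ and a state in $\Omega$. This proves the claim.

Call an index $t$ of a run a *turn* if $y_{t-1}\le y_t>y_{t+1}$ and $y_t\ge0$, or if the negated run has this property. In the first case,
$$0<(y_t-y_{t-1})+(y_t-y_{t+1})\le2-f(y_t).$$
So $y_t<y_e$, and $(y_{t-1},y_t)$ is within $O(y_e-y_t)$ of $(y_e,y_e)$. The claim applies to both $(y_t,y_{t+1})$ and $(y_t,y_{t-1})$. Reversing the second of these runs shows that $(y_{t-1},y_t)$ lies in $H_\ell=P_\ell(\Omega)\cap Q_\ell(\Omega)$ for some $\ell=O(1+|\log(y_e-y_t)|)$.

The second case is symmetric. Hence there is $c_2>0$ such that, for large $n$, the state $(y_{t-1},y_t)$ at any turn lies either in $H_n$ or within $O(e^{-c_2n})$ of $\pm(y_e,y_e)$.

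*Step 5: $Z_n$ is exponentially small.* If a run rises, falls and rises again, it has a peak followed by a lower trough, and one of the two is a turn. The same holds with the directions exchanged. So a run without turns has at most two monotone pieces, and its total variation is at most $4\bar y$.

Fix $\eta_0\in(0,\frac15)$ so small that $f'\ge\lambda/2$ on the interval $\{|y|<\bar y:|f(y)|\le2+2\eta_0\}$. Call $t$ *slow* if $|y_{t\pm1}-y_t|\le\eta_0$. A run without turns has at most $8\bar y/\eta_0$ indices that are not slow. At a slow index $|f(y_t)+a_t|\le2\eta_0$, so consecutive slow indices use the same action. Two facts follow:

- Runs without turns of length at most $n$ use only $n^{O(1)}$ different action sequences.
- For large $n$, such a run of length $n$ contains at least $c_3n$ consecutive slow indices, where $c_3>0$.

Consider the states that start $j$ slow steps with a given action. Take two of them with the same first coordinate, and let $e_t$ be the difference of their sequences, with $e_0=0<e_1$. By induction,
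$$e_{t+1}\ge(2+\lambda/2)e_t-e_{t-1}\ge(1+\lambda/2)e_t\qquad(1\le t\le j).$$
So $e_1\le2\bar y(1+\lambda/2)^{-j}$. By Fubini, these states have area $O((1+\lambda/2)^{-j})$.

Now take a run of length $n$ avoiding $H_n$. If it has a turn, stop at the first one and apply Step 4. Otherwise, stop at the start of a long slow stretch. In both cases an initial segment without turns ends in a fixed set of exponentially small area. There are $n^{O(1)}$ possible action sequences for this segment, and each preserves area. Therefore
$$m(Z_n)=O(e^{-c_4n})\quad\text{for some }c_4>0.\tag{6}$$

*Step 6: conclusion.* Apply Lemma 1 with the single set $\Omega$. By (1) and (5), $\beta=O(\varepsilon^{1/3})$. If $I=\emptyset$, then
$$m(C)\le m(Z_n)+L^{2n}\beta.$$
If $I=\{1\}$, the inclusions $P(\Omega)\subset V$ and $V\setminus Z_n\subset P_{2n}(\Omega)$ give
$$m(C\triangle V)\le2m(Z_n)+2L^{2n}\beta.$$
Choose $n=\lfloor\log(1/\varepsilon)/(12\log L)\rfloor$, or let $n\to\infty$ if $\varepsilon=0$. By (6),
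$$\min\{m(C),\,m(C\triangle V)\}=O(\varepsilon^\alpha),\qquad\alpha=\min\Big\{\frac16,\ \frac{c_4}{12\log L}\Big\}.$$
Inequality (1) converts this into the stated bound on critics. The two solutions are distinct because $V\supset\Omega$ has positive measure. ∎
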